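# Hidden Low Rank and Minimax Rates for the Multi-Attribute Formulation of Gaussian Time Series on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the precision matrix of $m\ge3$ consecutive samples of a $p$-variate stationary Gaussian series. The multi-attribute graph of this matrix has degree at most $\Delta\le p/2$, the spectral density is bounded above and below, and the moving-average coefficients decay as $k^{-\gamma}$, $\gamma>1$. Existing error bounds count the edges of the graph. We show that its shape changes the optimal rate. For bipartite graphs and $n\ge\max\{2m,\Delta^2\ln(ep/\Delta)\}$ observations, the minimax squared Frobenius error per row has order
$$\min\Big\{\frac{\Delta m}{n},\ m^{1-2\gamma}+n^{-1+1/(2\gamma)}\Big\}+\frac{\Delta\ln(ep/\Delta)}{n}.$$
Thus, for long windows, the cost of temporal dependence does not grow with the degree. The cause is a low-rank structure that missing edges force on the linear predictor. The same rate holds for triangle-free graphs when the window is short enough or long enough. Excluding a large fixed clique instead of a triangle leaves a polynomial dependence on the degree. When $m^2p\Delta\le n$, the sparse-group lasso and its usual non-convex variants miss the improvement for every tuning.

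## 1. Introduction

The conditional independence graph (CIG) of a stationary Gaussian series $x(t)\in\mathbb R^p$ is the support of its inverse spectral density [2], and is commonly estimated in the frequency domain [3]. Tugnait [1] proposed a time-domain alternative. Each node carries one component and its $d$ delays, which gives a multi-attribute model [4] with $m=d+1$ attributes. The $mp\times mp$ precision matrix $\Omega$ of this model is assumed block sparse and is estimated by the sparse-group lasso.

For $s$ edges and $n$ observations, [1, Theorem 1] states the Frobenius rate $r_n=\sqrt{(mp+m^2s)\ln(mp)/(n-d)}$. With $s=p\Delta/2$ and $n\ge2m$, this is a squared error per row of order $\Delta m\ln(mp)/n$. The recent paper [5] extends the analysis to long memory and non-convex penalties, with a bound that also grows with $d$. Stationarity suggests that at best one must learn one filter per edge.

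In this paper we show that this count can be far too large. If the graph of $\Omega$ is bipartite and the window is long, about $2p$ filters suffice, however many edges there are. Under the assumptions of Sec. 2, we obtain the following results.

- We find the minimax rate, up to constants and for every $d\ge2$, on graphs of bounded chromatic number. We find it on triangle-free graphs outside an intermediate range of $d$ (Theorem 1).
- When $m^2p\Delta\le n$, no penalized pseudo-likelihood with an entrywise monotone penalty benefits from bipartiteness (Theorem 2).
- For every $\varepsilon\in(0,1)$, some graphs with clique number bounded in terms of $\varepsilon$ obey the same lower bound as cliques of size $\Delta^{1-\varepsilon}$ (Theorem 3).

The proofs connect the Gohberg–Heinig inversion identity [6] with Erdős's problem on nearly orthogonal vectors. Rosenfeld [7] proved that at most $2p$ nonzero vectors in $\mathbb R^p$ can have an orthogonal pair among any three, and a subspace version appears in [9, Remark A.4]. We need a version for an indefinite inner product, and adapt the trace argument in [8, proof of Theorem 10]. Theorem 3 adapts the random tensor products of Alon and Szegedy [10] from vectors to bases. One lower bound uses the block-circulant models of [11]. We are not aware of earlier work connecting nearly orthogonal vectors to this estimation problem.

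Sec. 3 derives the low-rank structure and Sec. 4 defines our estimator. Sec. 5 determines the rate, and Sec. 6 gives the two examples.

*Notation*: $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\mathbf e_i$ is a coordinate vector. For a matrix function $f(z)=\sum_kf_kz^k$ on $|z|=1$, we write
$$\|f\|_2^2=\sum_k\|f_k\|_F^2,\qquad \|f\|_\infty=\sup_z\|f(z)\|,\qquad T_m(f)=[f_{s-r}]_{r,s=0}^{m-1}.$$
A block row $[u_0,\dots,u_d]$ is identified with $\sum_ru_rz^r$. Positive constants $c,C$, and those in $\asymp$, depend only on the parameters $\gamma,c_a,\kappa,\chi$ introduced below.

## 2. Graphical Models

### 2.1. The multi-attribute graph

Let $x(t)$ be zero-mean, stationary and Gaussian, with $R_k=E\{x(t+k)x^\top(t)\}$ and spectral density $S(z)=\sum_kR_kz^k$. Put
$$y(t)=[x^\top(t),\dots,x^\top(t-d)]^\top .$$
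This is the vector of [1], ordered by delay instead of by node. Its covariance is $\Sigma=T_m(S)$, and $\Omega=\Sigma^{-1}$ has $p\times p$ blocks $\Omega_{rs}$, $0\le r,s\le d$.

The *lag-$d$ graph* joins $i\ne j$ iff $[\Omega_{rs}]_{ij}\neq0$ for some $r,s$. As in [1], sparsity is imposed on this graph. We do not assume that it equals the CIG.

### 2.2. Assumptions and risk

Fix $\gamma>1$, $c_a>1$, $\kappa>1$ and an integer $\chi\ge2$. Let $\mathcal G$ be a family of graphs on $p$ nodes with maximum degree at most $\Delta$.

- **(A0)** $x(t)=\sum_{k\ge0}A_kw(t-k)$, where the $w(t)$ are i.i.d. $N(0,I_p)$ and every row of $A_k$ has Euclidean norm at most $c_a\max(1,k)^{-\gamma}$.
- **(A1)** The lag-$d$ graph belongs to $\mathcal G$.
- **(A2)** $\kappa^{-1}I\preceq S(z)\preceq\kappa I$ for $|z|=1$.

Assumption (A0) is that of [1]. Our (A1) bounds degrees rather than the edge count. Our (A2) is the eigenvalue condition of [1], imposed for all window lengths. We observe $x(0),\dots,x(n-1)$ and assume throughout that
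$$d\ge2,\qquad 1\le\Delta\le p/2,\qquad n\ge\max\{2m,\ \Delta^2\ln(ep/\Delta)\}.\tag{1}$$
For $s=p\Delta/2$, the hypothesis $r_n=o(1)$ of [1] implies the last inequality for large $n$.

The minimax risk per row is
$$\mathcal R(\mathcal G)=\inf_{\hat\Omega}\ \sup_{\text{(A0)–(A2)}}\ \frac{E\|\hat\Omega-\Omega\|_F^2}{mp}.$$
Among graphs of degree at most $\Delta$, let $\mathcal G_\chi$ contain the $\chi$-colorable ones. Let $\mathcal G_\chi^{\rm loc}\supseteq\mathcal G_\chi$ contain those in which the neighbors of each node induce a $(\chi-1)$-colorable graph. Thus $\mathcal G_2$ is the bipartite family and $\mathcal G_2^{\rm loc}$ is the triangle-free family. Set
$$\beta=\gamma-\tfrac12,\quad \theta=1-\tfrac1{2\gamma},\quad \varphi=\frac{\Delta\ln(ep/\Delta)}n,\quad \psi(\nu)=\min\Big\{\frac{\nu m}{n},\Big(\frac\nu n\Big)^{\theta}\Big\}.$$

By (A2), every $T_k(S)$ has eigenvalues in $[\kappa^{-1},\kappa]$. Hence $\|\Omega-\Omega'\|_F\asymp\|\Sigma-\Sigma'\|_F$ for any two models. We use the metric
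$$\varrho^2(\Sigma,\Sigma')=\frac{\|\Sigma-\Sigma'\|_F^2}{m}=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\|R_k-R_k'\|_F^2.\tag{2}$$

## 3. Low-Rank Structure of the Multi-Attribute Formulation

Fix $0\le L\le d$. For each node $i$, define the $p\times(L+1)$ matrices
$$M_i=[\Omega_{00}\mathbf e_i,\dots,\Omega_{0L}\mathbf e_i],\qquad X_i=\Omega_{00}^{-1/2}M_i,$$
$$Y_i=\Omega_{dd}^{-1/2}[0,\Omega_{d0}\mathbf e_i,\dots,\Omega_{d,L-1}\mathbf e_i].$$
Here $X_i$ holds the first coefficients of $x_i$ in the forward prediction-error filter, and $Y_i$ holds its last coefficients in the backward filter.

Deleting either the first or the last block row and column of $\Sigma$ leaves the same matrix. Writing its inverse as a Schur complement in both ways gives, for $1\le r,s\le d$,
$$\Omega_{rs}-\Omega_{r0}\Omega_{00}^{-1}\Omega_{0s}=\Omega_{r-1,s-1}-\Omega_{r-1,d}\Omega_{dd}^{-1}\Omega_{d,s-1}.$$
Therefore $[X_i^\top X_j-Y_i^\top Y_j]_{rs}=[\Omega_{rs}-\Omega_{r-1,s-1}]_{ij}$ for $0\le r,s\le L$, where blocks with index $-1$ are zero. In particular,
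$$X_i^\top X_j=Y_i^\top Y_j\quad\text{for distinct non-adjacent } i,j.\tag{3}$$
In a long window the $Y_i$ are small. Non-adjacent nodes must then occupy almost orthogonal subspaces of $\mathbb R^p$.

*Lemma 1*: Let the lag-$d$ graph lie in $\mathcal G_\chi$ and put $\tau=1$, or let it lie in $\mathcal G^{\rm loc}_\chi$ and put $\tau=\Delta+2$. There are orthogonal projections $P_i$ on $\mathbb R^{L+1}$ with
$$\sum_i\operatorname{rank}P_i\le4\chi p,\qquad \sum_i\|X_i(I-P_i)\|_F^2\le\tau\sum_i\|Y_i\|_F^2.\tag{4}$$
If all $Y_i$ vanish, then $\sum_i\operatorname{rank}X_i\le\chi p$. $\bullet$

*Proof*. Let $P_i$ project onto the span of the eigenvectors of $X_i^\top X_i-\tau Y_i^\top Y_i$ with positive eigenvalues. On its kernel, $\|X_iv\|^2\le\tau\|Y_iv\|^2$. This gives the second inequality in (4).

Put $k_i=\operatorname{rank}P_i$ and $N=\sum_ik_i$. The form $X_i^\top X_i-Y_i^\top Y_i$ is positive definite on the range of $P_i$. Let the columns of $Z_i$ be a basis of that range, orthonormal for this form. Define
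$$U=[X_1Z_1,\dots,X_pZ_p],\quad V=[Y_1Z_1,\dots,Y_pZ_p],\quad \Gamma=U^\top U-V^\top V.$$
The diagonal blocks of $\Gamma$ are identities, and by (3) its blocks at non-edges vanish. Since $\Gamma\preceq U^\top U$ and $U$ has $p$ rows, $\Gamma$ has at most $p$ positive eigenvalues.

The principal submatrix of $\Gamma$ on an independent set $\mathcal I$ is an identity. By interlacing, $\sum_{i\in\mathcal I}k_i\le p$. Thus $N\le\chi p$ for a graph in $\mathcal G_\chi$.

For $\mathcal G_\chi^{\rm loc}$, the definition of $P_i$ gives $\|Y_iZ_i\|^2\le1/(\tau-1)=1/(\Delta+1)$. So every principal submatrix of $\Gamma$ on at most $\Delta+1$ nodes is $\succeq-I$. Let $\mathcal I$ be an independent set of neighbors of $i$. The submatrix on $\{i\}\cup\mathcal I$ is
$$\begin{bmatrix}I&\Gamma_{i\mathcal I}\\ \Gamma_{i\mathcal I}^\top&I\end{bmatrix},$$
with least eigenvalue $1-\|\Gamma_{i\mathcal I}\|$. Hence $\|\Gamma_{i\mathcal I}\|\le2$ and $\|\Gamma_{i\mathcal I}\|_F^2\le4k_i$. Summing over the $\chi-1$ color classes of each neighborhood gives $\|\Gamma\|_F^2\le4\chi N$. Since
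$$N=\operatorname{tr}\Gamma\le\sqrt p\,\|\Gamma\|_F,$$
we get $N\le4\chi p$.

If all $Y_i=0$, then $k_i=\operatorname{rank}X_i$ and $\Gamma\succeq0$. The same argument gives $\|\Gamma_{i\mathcal I}\|\le1$ and $N\le\chi p$. $\blacksquare$

**Remark 1.** Suppose $x$ is a stable autoregression of order $q$, with polynomial $I+\sum_{r=1}^q\Phi_rz^r$, and $d\ge2q$. Then $\Omega_{0r}=\Omega_{00}\Phi_r$, and $\Omega_{rs}=0$ for $|r-s|>q$. With $L=q$, all $Y_i$ vanish. A triangle-free lag-$d$ graph therefore forces
$$\sum_{i=1}^p\operatorname{rank}[\mathbf e_i,\Phi_1\mathbf e_i,\dots,\Phi_q\mathbf e_i]\le2p,$$
whatever the order and the number of edges. A perfect matching already attains equality. $\square$

## 4. Minimum-Distance Solution to the Multi-Attribute Formulation

Let $\bar n=n-d$ and $\hat\Sigma=\bar n^{-1}\sum_{t=d}^{n-1}y(t)y^\top(t)$. Let $\mathcal N$ be a maximal $\delta$-separated set, in the metric $\varrho$, of covariances $\Sigma$ allowed by (A0)–(A2). Define
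$$\check\Sigma\in\arg\min_{\Sigma'\in\mathcal N}\|\hat\Sigma-\Sigma'\|_F,\qquad \check\Omega=\check\Sigma^{-1}.$$
This estimator uses the model class but not the true graph. We make no claim that it can be computed efficiently. Its analysis follows Le Cam's local entropy method [12].

*Lemma 2*: Suppose $D\ge1$ and $\delta^2\ge D/n$. Suppose also that every $\varrho$-ball of radius $j\delta$, $j\ge2$, contains at most $j^D$ points of $\mathcal N$. Then $E\|\check\Omega-\Omega\|_F^2\le Cm\delta^2$ under (A0)–(A2). $\bullet$

*Proof*. Choose $\Sigma^\circ\in\mathcal N$ within $\delta$ of $\Sigma$. Fix another point $\Sigma^\circ+B\in\mathcal N$ with $\|B\|_F\ge4\sqrt m\,\delta$. If it is selected, then
$$\langle\hat\Sigma-\Sigma,B\rangle\ge\tfrac12\|B\|_F^2-\sqrt m\,\delta\|B\|_F\ge\tfrac14\|B\|_F^2.$$

Write $\langle\hat\Sigma,B\rangle=v^\top Qv$, where $v$ stacks the observations and $\bar nQ$ is a sum of $\bar n$ shifted copies of $B$. Copies whose shifts agree modulo $m$ occupy disjoint diagonal blocks. Hence
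$$\|Q\|\le m\|B\|/\bar n\le m\kappa/\bar n,\qquad \|Q\|_F^2\le m\|B\|_F^2/\bar n.$$
The covariance of $v$ is at most $\kappa I$. The Hanson–Wright inequality [13] bounds the probability of a deviation $t$ by $2\exp(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\})$. So this point is selected with probability at most $2\exp(-cn\|B\|_F^2/m)$.

For $j\ge4$, a union bound now gives
$$P\{j\delta\le\varrho(\check\Sigma,\Sigma^\circ)<(j+1)\delta\}\le2(j+1)^De^{-cj^2D}.$$
This is at most $2e^{-cj^2/2}$ once $j$ exceeds a constant. Summing yields $E\varrho^2(\check\Sigma,\Sigma)\le C\delta^2$. $\blacksquare$

## 5. Theoretical Analysis

### 5.1. Upper bounds

We first convert (A0) into decay of the prediction filters, with constants independent of $p$. Let $u=[\Omega_{00},\dots,\Omega_{0d}]$.

*Lemma 3*: Under (A0) and (A2), for $0\le L\le d$,
$$\sum_{r>L}\big(\|\Omega_{0r}\|_F^2+\|\Omega_{d,d-r}\|_F^2\big)\le Cp(L+1)^{-2\beta}.\tag{5}$$
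For two such series, each of $\|u-u'\|_F$ and $\varrho(\Sigma,\Sigma')$ is at most $C$ times the other plus $C\sqrt p\,m^{-\beta}$. $\bullet$

*Proof*. Define the seminorm
$$[f]=\sup_{L\ge0}\,(L+1)^\beta\Big(\sum_{|k|>L}\|f_k\|_F^2\Big)^{1/2}.$$
The de la Vallée Poussin mean $f^{(\ell)}$, with $f^{(0)}=f_0$, has degree at most $2\ell$. It satisfies $\|f^{(\ell)}\|_\infty\le3\|f\|_\infty$ and $\|f-f^{(\ell)}\|_2\le[f](\ell+1)^{-\beta}$. Approximating $fg$ by $f^{(\ell)}g^{(\ell)}$ with $\ell=\lfloor L/4\rfloor$ gives
$$[fg]\le C_1\big([f]\,\|g\|_\infty+\|f\|_\infty[g]\big),\qquad C_1=3\cdot4^\beta.\tag{6}$$
We have $S=AA^*$ for $A=\sum_kA_kz^k$, with $[A]\le C\sqrt p$ and $\|A\|_\infty\le\sqrt\kappa$. Thus $[S]\le C\sqrt p$.

Put $W=I-S/\kappa$, so that $\|W\|_\infty\le1-\kappa^{-2}$. Splitting powers in half and applying (6) gives
$$[W^k]\le k\,C_1^{\lceil\log_2k\rceil}(1-\kappa^{-2})^{k-1}[W].$$
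The function $g(t)=\sqrt{(1+t)/(1-t)}$ is analytic in the unit disc. By its Taylor series, $F=(2\kappa)^{-1/2}g(W)$ satisfies $[F]\le C\sqrt p$ and $\|F\|_\infty\le C$. Also $F$ is Hermitian, and $S^{-1}=(2\kappa)^{-1}I+F^2$. Define
$$\tilde S^{-1}=(2\kappa)^{-1}I+\big(F^{(\lfloor L/4\rfloor)}\big)^2.$$
This is a trigonometric polynomial of degree at most $L$ with real coefficients, and
$$cI\preceq\tilde S\preceq CI,\qquad\|S-\tilde S\|_2\le C\sqrt p\,(L+1)^{-\beta}.\tag{7}$$

By the matrix Fejér–Riesz theorem [14], $\tilde S^{-1}=\Phi^*\Lambda\Phi$. Here $\Lambda\succ0$ is constant, and $\Phi$ is a polynomial of degree at most $L$, invertible on the closed disc, with $\Phi(0)=I$. Put $\tilde u=\Lambda\Phi$. Since $\tilde u\tilde S=(\Phi^*)^{-1}$, we have $\tilde u\,T_m(\tilde S)=[I,0,\dots,0]$. So $\tilde u$ is the first block row of $T_m(\tilde S)^{-1}$, and $cI\preceq\tilde u_0\preceq CI$. The identity
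$$\tilde S^{-1}=\tilde u^*\,\tilde u_0^{-1}\,\tilde u\tag{8}$$
then gives $\|\tilde u\|_\infty\le C$. From $(u-\tilde u)T_m(S)=\tilde u\,T_m(\tilde S-S)$ we obtain
$$\|u-\tilde u\|_F\le C\|\tilde u\|_\infty\|S-\tilde S\|_2.\tag{9}$$
As $\tilde u$ has degree at most $L$, (7) and (9) bound the first sum in (5). Replacing $S(z)$ by $S(1/z)$, which reverses time, bounds the second.

For the last claim take $L=d$. The argument for (9) gives $\|\tilde u-\tilde u'\|_F\le C\|\tilde S-\tilde S'\|_2$, and (8) gives the reverse inequality up to a constant. Removing the tildes costs $C\sqrt p\,m^{-\beta}$. Finally, (2) and $[S],[S']\le C\sqrt p$ give
$$\varrho(\Sigma,\Sigma')\le\|S-S'\|_2\le\sqrt2\,\varrho(\Sigma,\Sigma')+C\sqrt p\,m^{-\beta}.\qquad\blacksquare$$

*Lemma 4*: Every family $\mathcal G$ of degree at most $\Delta$ satisfies
$$\mathcal R(\mathcal G)\le C(\Delta m/n+\varphi).\tag{10}$$
For $\mathcal G=\mathcal G_\chi$ or $\mathcal G_\chi^{\rm loc}$, with $\tau$ as in Lemma 1 and $0\le L\le d/2$,
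$$\mathcal R(\mathcal G)\le C\big(L/n+(L+1)^{-2\beta}+\tau m^{-2\beta}+\varphi\big).\quad\bullet\tag{11}$$

*Proof*. There are at most $(ep/\Delta)^{p\Delta}=e^{np\varphi}$ graphs in $\mathcal G$. To apply Lemma 2, we count the points of $\mathcal N$ that have a given graph and lie in a ball of radius $j\delta$.

*Proof of (10).* Let $B=\Sigma-\Sigma'$ be the difference of two such points. Let $\Pi$ set to zero all entries belonging to distinct non-adjacent nodes. The matrix $\Omega'-\Omega=\Omega'B\Omega$ is fixed by $\Pi$, so
$$\kappa^{-2}\|B\|_F^2\le\langle B,\Omega'-\Omega\rangle\le\kappa^2\|\Pi B\|_F\|B\|_F.$$
Thus $\Pi$ is bi-Lipschitz on these points. Their images are block Toeplitz and lie in a linear space of dimension at most $mp(\Delta+1)$. A volume bound gives at most $(Cj)^{mp(\Delta+1)}$ points. Apply Lemma 2 with $D=Cp(\Delta m+n\varphi)$ and $\delta^2=D/n$.

*Proof of (11).* Put $\eta^2=p\big((L+1)^{-2\beta}+\tau m^{-2\beta}\big)$. Form $\bar u$ from $u$ by setting the blocks beyond lag $L$ to zero and replacing each $M_i$ by $M_iP_i$. Applying (5) at $d-L\ge d/2$ gives $\sum_i\|Y_i\|_F^2\le Cpm^{-2\beta}$. Hence (4) and (5) give $\|u-\bar u\|_F\le C\eta$.

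Let $\delta$ exceed a large constant times $\eta$. By Lemma 3, the map $\Sigma\mapsto\bar u$ sends our points to a $c\delta$-separated set of diameter at most $\rho=Cj\delta$. Subtract one member from all members of that set. Each difference consists of matrices $B_1,\dots,B_p$ with
$$\sum_i\operatorname{rank}B_i\le8\chi p,\qquad \sum_i\|B_i\|_F^2\le\rho^2.$$
Each $B_i$ has $L+1$ columns and is supported on a fixed set of at most $\Delta+1$ rows.

Let $t_i=\lceil\sqrt p\,\|B_i\|_F/\rho\rceil$, so that $\sum_it_i^2\le4p$. There are at most $C^p$ choices for the ranks and the $t_i$. Fix one choice.

The $a\times b$ matrices of rank at most $k$ in the unit Frobenius ball have a $\zeta$-net of size at most $(18/\zeta)^{k(a+b+2)}$, for $0<\zeta<1$. This is [15, Lemma 3.1] with an added grid for the radius. Scale the net for $B_i$ by $t_i\rho/\sqrt p$ and take the product over $i$. The result is a $2\zeta\rho$-net of size at most $(18/\zeta)^{8\chi p(\Delta+L+4)}$.

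If $\zeta$ is a small constant times $1/j$, each net point covers at most one difference. So there are at most $(Cj)^{Cp(\Delta+L)}$ points. Apply Lemma 2 with $D=Cp(L+n\varphi)$ and $\delta^2=C(D/n+\eta^2)$. $\blacksquare$

### 5.2. Lower bounds

Let $O_1,\dots,O_k$ be orthogonal $\mu\times\mu$ matrices. Their *overlap graph* has one node for each of the $k\mu$ columns, and joins two nodes iff their columns are not orthogonal.

*Lemma 5*: (a) Suppose $\mu\le k$ and $k\mu\le\Delta$. Suppose $\mathcal G$ contains all spanning subgraphs of the union of $\lfloor p/(k\mu)\rfloor$ disjoint copies of an overlap graph, padded with isolated nodes. Then $\mathcal R(\mathcal G)\ge c\,\psi(k/\mu)$.

(b) $\mathcal R(\mathcal G_2)\ge c\min\{\Delta m/n,\ m^{1-2\gamma}\}$.

(c) $\mathcal R(\mathcal G_2)\ge c\,\varphi$. $\bullet$

*Proof*. We use the following form of the Le Cam and Fano bounds [16, Theorems 2.2 and 2.5]. Suppose $M\ge2$ models have parameters at mutual distance at least $s$, and Kullback–Leibler (KL) divergences at most $c_0\ln M$ for a small absolute $c_0$. Then the minimax squared error is at least $cs^2$. Under (A2), the Gaussian KL formula gives
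$${\rm KL}\le C\|T_n(S-S')\|_F^2\le Cn\|S-S'\|_2^2.$$
Below, $a>0$ is a sufficiently small constant.

*Admissible autoregressions.* Consider
$$x(t)+\sum_{r=1}^q\Phi_rx(t-r)=w(t),\qquad\|\Phi_r\|\le aq^{-\gamma}.\tag{12}$$
Put $\Phi=I+\sum_r\Phi_rz^r$. Since $\sum_r\|\Phi_r\|\le a$, the recursion is stable and $S=(\Phi^*\Phi)^{-1}$ satisfies (A2).

Moreover $\sum_r\|\Phi_r\|e^{r/q}\le1/2$, so the coefficients $A_\ell$ of $\Phi^{-1}$ satisfy $\sum_\ell\|A_\ell\|e^{\ell/q}\le2$. From $A_\ell=-\sum_r\Phi_rA_{\ell-r}$ we get
$$\|A_\ell\|\le2ea\,q^{-\gamma}e^{-\ell/q}\le \ell^{-\gamma},\qquad \ell\ge1.$$
Thus (A0) holds.

For two such models put $\Xi=\Phi-\Phi'$. Then $S-S'=-S(\Phi^*\Xi+\Xi^*\Phi')S'$, and so
$$\|S-S'+\Xi+\Xi^*\|_2\le Ca\|\Xi\|_2.$$
If the lags $r\le d/2$ carry at least half of $\|\Xi\|_2^2$, it follows with (2) that
$$\|\Omega-\Omega'\|_F^2\ge cm\|\Xi\|_2^2,\qquad{\rm KL}\le Cn\|\Xi\|_2^2.\tag{13}$$

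*A packing.* Let $\iota$ be a linear map from $k\times k$ matrices to $p_0\times p_0$ matrices, where $k\mu\le p_0\le\min(2k\mu,p)$. Assume $\|\iota(X)\|=\|X\|$ and $\|\iota(X)\|_F^2=\mu\|X\|_F^2$. Put $J=\lfloor p/p_0\rfloor$, take $1\le L\le d/2$, and let $N=LJk^2$.

For an absolute $C_0$, at least $90\%$ of the $k\times k$ sign matrices have norm at most $C_0\sqrt k$ [17, Theorem 4.4.5]. So there are at least $1.8^N$ arrays $(X_{rj})_{r\le L,\,j\le J}$ of such matrices. A Hamming ball of radius $N/8$ has at most $1.46^N$ points. Greedy selection gives at least $1.2^N$ arrays at mutual distance greater than $N/8$. For each, set
$$\Phi_r=\frac{\epsilon}{C_0\sqrt k}\operatorname{diag}\big(\iota(X_{r1}),\dots,\iota(X_{rJ}),0\big),\quad 1\le r\le L,\qquad \epsilon^2=a^2\min\Big\{\frac{k}{\mu n},\,q^{-2\gamma}\Big\}.$$
In both applications below, any further nonzero coefficients are transposes of these, each used once. Hence (12) and (13) hold, with
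$$\|\Xi\|_2^2\asymp\epsilon^2\mu N/k\asymp\epsilon^2Lp,\qquad {\rm KL}\le Ca^2N.$$
Provided the lag-$d$ graphs belong to $\mathcal G$, we conclude that
$$\mathcal R(\mathcal G)\ge cL\min\{k/(\mu n),\ q^{-2\gamma}\}.\tag{14}$$

*(a)* Take $p_0=k\mu$ and $\iota(X)=[X_{ij}O_i^\top O_j]_{i,j=1}^k$. This is a fixed orthogonal conjugate of $X\otimes I_\mu$. So $\iota$ has the required norms and preserves products, transposes and the identity. Its values vanish at the non-edges of the overlap graph.

Let $\mathcal A$ be the algebra of block-diagonal matrices with $J$ blocks in the range of $\iota$ and a multiple of the identity on the remaining nodes. All $\Phi_r$ lie in $\mathcal A$, and hence so do all $A_\ell$ and $R_\ell$. Since $\Omega$ is a polynomial in $\Sigma$, every $\Omega_{rs}$ lies in $\mathcal A$. This proves (A1). Use (14) with
$$q=L=\min\{\lfloor d/2\rfloor,\ \lfloor(\mu n/k)^{1/(2\gamma)}\rfloor\}.$$

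*(b)* Take $k=\Delta$, $\mu=1$, $p_0=2\Delta$, $q=d$, $L=\lfloor d/2\rfloor$ and
$$\iota(X)=\begin{bmatrix}0&X\\0&0\end{bmatrix}.$$
Set $\Phi_{m-r}=\Phi_r^\top$ for $1\le r\le L$, and $\Phi_{m/2}=0$ if $m$ is even. Let $\Omega^{\rm c}$ be block circulant with first block row $[I,\Phi_1,\dots,\Phi_d]$. It is symmetric and positive definite, and its graph is in $\mathcal G_2$.

We claim that $\Omega=\Omega^{\rm c}$. Let $(y_0,\dots,y_d)$ be centered Gaussian with precision $\Omega^{\rm c}$. Then $y_0+\sum_r\Phi_ry_r$ is $N(0,I)$ and independent of $(y_1,\dots,y_d)$. The covariance is block circulant, so $(y_0,\dots,y_{d-1})$ and $(y_1,\dots,y_d)$ have the same law. That law is therefore invariant for (12). A stable recursion has only one invariant law, which proves the claim. Now use (14).

*(c)* Let $b=\lfloor p/(2\Delta)\rfloor$ and $N=b\Delta^2\ge p\Delta/4$. Let $B$ be a $\Delta\times\Delta$ array of $b\times b$ signed permutation matrices. There are $(2^bb!)^{\Delta^2}\ge(2\sqrt b)^N$ such arrays.

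Each array is a word of length $N$ over $2b$ symbols, which record the position and sign of the nonzero entry in each row of each block. A Hamming ball of radius $N/8$ has at most $1.46^N(2b)^{N/8}$ words. So we can select at least $(2b)^{N/4}$ arrays with $\|B-B'\|_F^2\asymp N$ for every pair.

Use i.i.d. series with
$$S^{-1}=I+\epsilon\begin{bmatrix}0&B\\B^\top&0\end{bmatrix},\qquad \epsilon^2=\frac{a^2\ln(2b)}{n},$$
padded with independent unit white noises. By (1), $\epsilon\|B\|\le\epsilon\Delta\le a$, so (A0)–(A2) hold. We have ${\rm KL}\le Ca^2N\ln(2b)$ and $\|\Omega-\Omega'\|_F^2\asymp m\epsilon^2N\asymp mp\varphi$. $\blacksquare$

### 5.3. The minimax rate

*Theorem 1 (Minimax rate)*: Under (1), for every fixed $\chi\ge2$,
$$\mathcal R(\mathcal G_\chi)\asymp\min\Big\{\frac{\Delta m}n,\ m^{1-2\gamma}+n^{-\theta}\Big\}+\varphi.\tag{15}$$
The same holds for $\mathcal G_\chi^{\rm loc}$, and in particular for triangle-free graphs, if
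$$m\le(n/\Delta)^{1/(2\gamma)}\quad\text{or}\quad m\ge\min\big\{\Delta^{1/(2\gamma-1)}n^{1/(2\gamma)},\ n^{1/(2\gamma-1)}\big\}.\quad\bullet\tag{16}$$

*Proof*. For the upper bound, combine (10) with (11) at $L=\min\{\lfloor d/2\rfloor,\lfloor n^{1/(2\gamma)}\rfloor\}$. This gives the right side of (15) with $\tau m^{1-2\gamma}$ in place of $m^{1-2\gamma}$, which settles $\mathcal G_\chi$. In the first range of (16), the minimum equals $\Delta m/n$ for either value of $\tau$. In the second range, $\Delta m^{1-2\gamma}\le\max\{n^{-\theta},\Delta/n\}$, so the extra term is absorbed.

For the lower bound, Lemma 5(a) with $k=\mu=1$ gives $c\,\psi(1)$, which equals $cn^{-\theta}$ when $m\ge n^{1/(2\gamma)}$. In that range $m^{1-2\gamma}\le n^{-\theta}$. For smaller $m$ we have $n^{-\theta}\le m^{1-2\gamma}$, and Lemma 5(b) applies. Lemma 5(c) supplies $\varphi$. All three bounds hold for every family containing $\mathcal G_2$. $\blacksquare$

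**Remark 2.** If $\mathcal G$ contains all graphs of degree at most $\Delta$, Lemma 5(a) with $\mu=1$ and $k=\Delta$ gives $\mathcal R(\mathcal G)\ge c\,\psi(\Delta)$, using disjoint cliques. For $m\ge n^{1/(2\gamma)}$, bipartiteness thus replaces $(\Delta/n)^\theta$ by $n^{-\theta}$. If also $\Delta\ge n^{1/(2\gamma)}$, the bipartite risk has order $\varphi$, which temporally white series already incur. $\square$

**Remark 3.** The rate (15) can rise and then fall as the window grows. For $\gamma=5/2$ and $p=2\Delta\asymp n^{0.2}$, the orders are:

| Window length $m$ | Bipartite minimax risk | Lower bound for cliques |
|---|---|---|
| $3$ | $n^{-0.8}$ | $n^{-0.8}$ |
| $n^{0.16}$ | $n^{-0.64}$ | $n^{-0.64}$ |
| $n^{0.2}$ | $n^{-0.8}$ | $n^{-0.64}$ |

The fall is possible because (A1) itself depends on $d$. In a short window, circulant models satisfy (3) by matching early lags with late lags. In a long window, (A0) makes the late lags too small for this to matter. $\square$

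## 6. Examples

### 6.1. A bipartite model on which monotone penalties fail

Call a penalty $P$ *monotone* if it does not increase when a symmetric pair of off-diagonal entries is moved toward zero. It may depend on the data, and it may be infinite off the true graph. This covers the sparse-group lasso of [1] and the log-sum, SCAD and MCP penalties considered in [5].

*Theorem 2*: Under (1), there is a series satisfying (A0)–(A2) with $\mathcal G=\mathcal G_2$ for which the following holds. Let $\hat\Omega\succ0$ be any estimator that is a local minimizer, with finite value, of
$$\Theta\mapsto-\ln\det\Theta+\operatorname{tr}(\hat\Sigma\Theta)+P(\Theta)$$
for a monotone $P$. Then
$$E\|\hat\Omega-\Omega\|_F^2\ge c\min\{1,\ mp\,\psi(\Delta)\}.$$
In particular, its risk per row is at least $c\,\psi(\Delta)$ when $m^2p\Delta\le n$. $\bullet$

*Proof*. Let $k$ be the largest power of two not exceeding $\Delta$. Let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. Put
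$$L=\min\{\lfloor d/2\rfloor,\lfloor(n/k)^{1/(2\gamma)}\rfloor\},\qquad\epsilon=a\sqrt{k/n}\le aL^{-\gamma}.$$
Take $J=\lfloor p/(2k)\rfloor$ independent copies of the pair $(\xi,\zeta)$ given by
$$\xi(t)=-\epsilon H\sum_{s=1}^L\zeta(t-s)+w(t),$$
where $\zeta$ and $w$ are independent standard white noises in $\mathbb R^k$. Pad with independent unit white noises. This model has the form (12), so (A0) and (A2) hold.

The pair $(\xi,H\zeta)$ consists of $k$ independent, identically distributed bivariate series. Hence the $\xi\xi$ and $\zeta\zeta$ parts of every $\Omega_{rs}$ are multiples of the identity, and the graph is in $\mathcal G_2$.

Factor the density of the window into the density of its oldest $L$ samples and the transition densities. For $r\le d-L$, the vector $\xi(t-r)$ occurs only in its own transition. So the block of $\Omega$ coupling it to $\zeta(t-r-s)$ is $\epsilon H$, for $1\le s\le L$. This exhibits $M=J(m-L)Lk^2$ entries of $\Omega$ of modulus $a/\sqrt n$, and $M/n\asymp mp\,\psi(\Delta)$.

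Let $\alpha$ be the position of one such entry and $\sigma$ its sign. Put $W_\alpha=\sigma(\hat\Sigma-\Sigma)_\alpha$. There are two cases.

- If $\sigma\hat\Omega_\alpha\le0$, then $|(\hat\Omega-\Omega)_\alpha|\ge a/\sqrt n$.
- Otherwise, moving this entry and its mirror image toward zero does not increase the penalty. Local minimality forces $\sigma(\hat\Omega^{-1}-\hat\Sigma)_\alpha\ge0$, so $\sigma(\hat\Omega^{-1}-\Sigma)_\alpha\ge W_\alpha$.

Consequently,
$$\|\hat\Omega-\Omega\|_F^2+\|\hat\Omega^{-1}-\Sigma\|_F^2\ \ge\ Z:=\sum_\alpha\min\{a^2/n,\ \max(W_\alpha,0)^2\}.$$

Each $W_\alpha$ is a centered Gaussian quadratic form whose matrix has squared Frobenius norm $1/(2\bar n)$. Thus $EW_\alpha^2\ge\kappa^{-2}/\bar n$ and $EW_\alpha^4\le15(EW_\alpha^2)^2$. Hölder's inequality gives $E\max(W_\alpha,0)=\frac12E|W_\alpha|\ge c(EW_\alpha^2)^{1/2}$. The Paley–Zygmund inequality then gives $P\{W_\alpha\ge c/\sqrt n\}\ge c$. Hence $EZ\ge cM/n$, while $Z\le M/n$ always.

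If $\|\hat\Omega-\Omega\|_F\le1/(2\kappa)$, then $\|\hat\Omega^{-1}-\Sigma\|_F\le2\kappa^2\|\hat\Omega-\Omega\|_F$. In all cases, therefore,
$$\|\hat\Omega-\Omega\|_F^2\ge c\min\{1,Z\}\ge \frac{cZ}{\max\{1,M/n\}}.$$
Take expectations. The last claim follows from $\psi(\Delta)\le\Delta m/n$. $\blacksquare$

In the last row of the table, all these estimators have worst-case risk at least $cn^{-0.64}$, against the optimal order $n^{-0.8}$.

### 6.2. Graphs without a large clique

One might expect bounded clique number to be the real reason for Theorem 1. The next example shows that it is not.

*Theorem 3*: For every $\varepsilon\in(0,1)$ there is an integer $r=r(\varepsilon)$ with the following property. Under (1), the family $\mathcal G$ of $K_r$-free graphs of degree at most $\Delta$ satisfies
$$\mathcal R(\mathcal G)\ge c_\varepsilon\,\psi(\Delta^{1-\varepsilon}),$$
where $c_\varepsilon>0$ depends only on $\varepsilon,\gamma,c_a,\kappa$. $\bullet$

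*Proof*. Frankl and Rödl [18, Theorem 1.11] proved that there is $\rho<1$ such that, for all large $h$ divisible by $4$, a subset of $\{\pm1\}^h$ with no orthogonal pair has density at most $\rho^h$.

Choose an integer $b$ with $2/(b+1)\le\varepsilon$. Then choose a large power of two $h$ with $h^{b+1}\rho^h\le1/2$, and put $r=2^h+1$. Let $t\ge0$ be the largest integer with $h^{(b+1)t}\le\Delta$. Set $\mu=h^t$ and $k=h^{bt}$. Then
$$k\mu\le\Delta,\qquad k/\mu=(k\mu)^{1-2/(b+1)}\ge h^{-(b+1)}\Delta^{1-\varepsilon}.$$
By Lemma 5(a), it suffices to find $k$ orthogonal $\mu\times\mu$ matrices whose overlap graph is $K_r$-free. This is trivial for $t=0$, so let $t\ge1$.

Let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$. Let $D_{i\ell}$ be independent, uniformly random diagonal sign matrices, and define
$$O_i=(D_{i1}H)\otimes\cdots\otimes(D_{it}H),\qquad 1\le i\le k.$$
An $r$-clique consists of columns from $r$ different matrices $O_i$. Inner products of tensor products multiply. So, for each $\ell$, the $\ell$th factors of these columns lie in a set $\mathcal F_\ell\subseteq\{\pm h^{-1/2}\}^h$ with no orthogonal pair.

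Each column of $D_{i\ell}H$ is uniform on this cube. Hence $D_{i\ell}H$ has a column in a given $\mathcal F_\ell$ with probability at most $h\rho^h$, independently over $(i,\ell)$. There are at most $k^r$ choices of matrices and $2^{2^ht}$ choices of sets. The probability of an $r$-clique is therefore at most
$$k^r\,2^{2^ht}(h\rho^h)^{rt}=2^{2^ht}(h^{b+1}\rho^h)^{rt}\le2^{-t}<1.\qquad\blacksquare$$

## 7. Conclusions

Block sparsity of the window precision matrix, combined with stationarity, is a much stronger assumption than its edge count suggests. Under (A0)–(A2) and (1), we determined the minimax Frobenius rate on graphs of bounded chromatic number. For long windows its nonparametric term is independent of the degree. This persists for triangle-free graphs and sufficiently long windows, but fails when only a large fixed clique is excluded. Monotone penalties do not obtain the gain when $m^2p\Delta\le n$.

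Two questions remain open here: the triangle-free rate between the two ranges in (16), and whether a polynomial-time estimator attains (15).
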